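# Identifiability of Markov-modulated packet transit from thinned flow summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers commonly summarise a flow by the number of packets that survive random thinning and the time between the first and last of them. Likelihood methods for these NetFlow summaries take the gaps between packets to be independent. We ask what the summaries determine when the gaps instead follow the standard Markovian models of bursty traffic.

We classify all $d$-state models with a given NetFlow distribution. With $g=(d-1)(d-2)/2$, almost every model belongs to a class of at most $\binom{2g}{g}$ indistinguishable packet processes, and for every $d$ this bound is attained on an open set. For $d=2,\dots,6$ it equals $1$, $2$, $20$, $924$ and $184\,756$, whereas time reversal accounts for only two members of a class. From four states onwards, a renewal model shares its NetFlow distribution with a continuum of dependent models. One further time stamp per flow removes all of these ambiguities.

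## 1 Introduction

Traffic on fast links is usually measured through two reductions. Packets are first thinned, each being kept with a known probability $q$. The kept packets of each flow are then collapsed into a NetFlow, which stores their number and the times of the first and last.

Rahman et al. (2020) derive the likelihood of such records and use it to fit packet-level models. Their flows are finite renewal processes, so that successive gaps are independent. Since the individual gaps are discarded, an analyst cannot inspect this assumption directly. Can the NetFlows themselves reveal how the gaps depend on one another?

We answer this question for Markov-switched and Markov-modulated Poisson processes. Call two such models *twins* if they produce the same NetFlow distribution, and count each model among its own twins. A model and its time reversal are always twins. We show that there are typically finitely many twins, and that their largest typical number is as follows.

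| States $d$ | 2 | 3 | 4 | 5 | 6 | general |
|---|---|---|---|---|---|---|
| Twins | 1 | 2 | 20 | 924 | 184 756 | $\binom{2g}{g}$, $g=\binom{d-1}{2}$ |

The reason is geometric. The NetFlow distribution determines $2g$ points in the complex affine plane, and a packet model amounts to a choice of $g$ of them. The data say nothing about which $g$ were chosen.

We make three contributions. First, we describe all twins of every model and construct them by linear algebra. Second, we prove that the numbers above are attained by valid traffic models on an open set of parameters, and we extend the count to general Markovian arrival processes. Third, we show that a renewal model has dependent twins exactly when $d\ge4$, and we give two ways of restoring identifiability. The results hold at every sampling rate, under a mild condition on the flow sizes.

Section 2 reviews earlier work and defines the models. Section 3 extracts the $2g$ points, and Section 4 classifies and counts the twins. Section 5 treats the remedies and Section 6 gives two explicit examples. All proofs are in Appendix A.

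## 2 Related work

### 2.1 Existing results on identifiability

Hohn and Veitch (2006) study the inversion of thinned traffic, and Antunes and Pipiras (2011) estimate the gap distribution of a thinned finite renewal process. Rahman et al. (2020) add flow aggregation. For complete traces, identifiability of Markovian models is treated by Rydén (1996).

The closest results to ours concern descriptors of Markovian arrival processes. Andersen and Nielsen (2002) prove that a two-state process is determined by its rate and its indices of dispersion. Andersen, Neuts and Nielsen (2004) prove that a process and its reversal have the same marginal distributions of counts and intervals, although the queues they feed can behave very differently. Bruderer et al. (2014) reconstruct generators from the long-time cumulants of one monitored transition, note that the answer need not be unique, and bound the number of solutions by Bézout's theorem. We know of no earlier determination of the whole class of twins for $d\ge3$.

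Outside these models, it is classical that sums need not determine a process. Moran (1967) constructed a non-Poisson process whose consecutive gaps have the same sum distributions as those of a Poisson process. Evans and Zhou (1999) found distinct exchangeable sequences with identically distributed partial sums.

### 2.2 Markovian traffic models

Fix $d\ge2$ and *levels* $0<a_1<\dots<a_d$. Write $a$ for their column vector, $A=\operatorname{diag}(a)$, and $\mathbf 1$ for the column of ones. We use two types of stationary gap sequence $X_1,X_2,\dots$ (Fischer and Meier-Hellstern, 1993; Asanjarani and Nazarathy, 2022).

- In a *Markov-switched Poisson process* (MSPP), $(J_k)$ is a stationary chain with irreducible transition matrix $P$. Given the chain, the gaps are independent and $X_k$ is Exponential with mean $a_{J_k}$. We put $Q=P-I$.
- In a *Markov-modulated Poisson process* (MMPP), packets arrive at rate $a_i$ while a continuous-time chain with irreducible generator $Q$ is in state $i$. The chain starts from its stationary distribution at arrival times.

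A *model* of either type is a pair $(a,Q)$. Let $\pi$ be the probability row vector with $\pi Q=0$, and let $\bar a=\pi A\mathbf 1$. The gaps have joint transform

$$\mathbb E\,e^{-s_1X_1-\dots-s_kX_k}=\nu\,\Phi(s_1)\cdots\Phi(s_k)\mathbf 1. \tag{1}$$

For an MSPP, $\nu=\pi$ and $\Phi(s)=(I+sA)^{-1}P$. For an MMPP, $\nu=\pi A/\bar a$ and $\Phi(s)=(sI+A-Q)^{-1}A$.

Put $Q_0=\mathbf 1\pi-I$. The MSPP $(a,Q_0)$ has independent hyperexponential gaps, so it is a renewal model of the kind fitted by Rahman et al. (2020).

A general *Markovian arrival process* (MAP) of order $d$ is given by the MMPP formulas, with $A$ any nonzero nonnegative matrix such that $A_{ij}\le Q_{ij}$ for $i\ne j$.

### 2.3 Determinantal representations

Our problem reduces to writing a polynomial in two variables as the determinant of a matrix with linear entries. Dixon (1902) built such matrices from curves through prescribed points, and Vinnikov (1989) classified them for smooth curves. Plaumann and Vinzant (2013) obtain Hermitian representations by splitting the intersection of two curves into conjugate halves.

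The idea of halving an intersection comes from that work. Proposition 4.1 is a version of it which needs no smoothness, and we prove it directly. We also adapt the monodromy argument of Harris (1980) for points in uniform position.

## 3 A new invariant

### 3.1 The NetFlow transform

A flow has $N\ge1$ packets, where $N$ has mass function $p$ and is independent of the gaps. Each packet is kept independently with probability $q\in(0,1]$. The NetFlow is $(\widetilde M,T)$, where $\widetilde M$ counts the kept packets and $T$ is the time from the first to the last. We set $T=0$ if $\widetilde M\le1$.

The distribution of $\widetilde M$ determines $p$, so we regard $p$ as fixed. We omit start times. In a stationary session with Poisson flow arrivals, they form a Poisson process independently marked by the NetFlows, and so add no information about the gaps.

The first and last kept packets are $k\ge1$ gaps apart with probability

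$$w_k=q^2\sum_{m>k}p(m)(m-k)(1-q)^{m-k-1}.$$

We assume throughout that

$$w_k>0\qquad\text{for }1\le k\le 2d-1. \tag{2}$$

For $q<1$ this says only that $\mathbb P(N\ge2d)>0$. For Zeta flow sizes it holds at every $q$.

**Definition 3.1 (Twins).** The *twins* of a model are the $d$-state models of the same type, including itself, under which $(\widetilde M,T)$ has the same distribution. Its *NetFlow transform* is the rational function

$$F(x,y)=\pi(xI+yA-Q)^{-1}\mathbf 1 .$$

**Proposition 3.2.** *For two $d$-state models of the same type, the following are equivalent:*

1. *they are twins;*
2. *for every $k$, the sum $X_1+\dots+X_k$ has the same distribution under both;*
3. *they have the same NetFlow transform.*

*Twins have the same $a$ and $\pi$. The three conditions are also equivalent for MAPs of order $d$.*

The proof is in Appendix A.1.

Twins therefore share their gap distribution and all gap autocorrelations. For an MMPP or MAP, $F(x,1-z)$ is the Laplace transform in $t$ of the generating function of the stationary packet count in $[0,t]$. Our results thus also count the processes with prescribed count distributions at all time scales.

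### 3.2 The base points

Fix $a$ and a positive probability vector $\pi$, and put

$$n=d-1,\qquad g=\binom n2,\qquad \mathcal W=\{W\in\mathbb R^{d\times d}:W\mathbf 1=0,\ \pi W=0\}.$$

Give $\mathbb R^d$ the inner product $\langle u,v\rangle=\sum_i\pi_iu_iv_i$, and let $\mathcal E=\mathbf 1^\perp$. Let $c=a-\bar a\mathbf 1\in\mathcal E$. Let $L$ be the compression of $A$ to $\mathcal E$, that is, $A$ followed by orthogonal projection onto $\mathcal E$.

Restriction to $\mathcal E$ identifies $\mathcal W$ with the space of all linear maps of $\mathcal E$. We write $B$ for the restriction of $Q$. In an orthonormal basis, time reversal replaces $B$ by $B^\top$.

**Lemma 3.3.** *There is an orthonormal basis of $\mathcal E$ in which $L=\operatorname{diag}(\theta_1,\dots,\theta_n)$, with $\theta_1<\dots<\theta_n$, and all coordinates $c_j$ are positive. In this basis,*

$$\frac1{F(x,y)}=x+\bar ay-y^2H_B(x,y),\qquad H_B(x,y)=c^\top(xI+yL-B)^{-1}c. \tag{3}$$

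*Let $f=\det(xI+yL-B)$ and $h=c^\top\operatorname{adj}(xI+yL-B)\,c$, so that $H_B=h/f$. With $\ell_j=x+\theta_jy$, the leading homogeneous parts of $f$ and $h$ are*

$$f_\infty=\prod_{j=1}^n\ell_j,\qquad h_\infty=\sum_{j=1}^nc_j^2\prod_{i\ne j}\ell_i. \tag{4}$$

*Moreover $h_\infty=|c|^2\prod_{j=1}^{n-1}(x+\eta_jy)$, where $\theta_j<\eta_j<\theta_{j+1}$.*

The proof is in Appendix A.2.

The leading parts are coprime. Hence $h/f$ is in lowest terms, and the NetFlow distribution determines both $f$ and $h$. The curves $f=0$ and $h=0$ do not meet at infinity. By Bézout's theorem they meet in $n(n-1)=2g$ points of $\mathbb C^2$, counted with multiplicity.

Write $\mathcal P_m$ for the polynomials in $x,y$ of total degree at most $m$, with $\mathcal P_{-1}=\{0\}$. Note that $\dim\mathcal P_{n-2}=g$.

**Definition 3.4 (Base points).** The common zeros of $f$ and $h$ are the *base points*. A set of $g$ points is *poised* if no nonzero element of $\mathcal P_{n-2}$ vanishes on it. The pair $(f,h)$ is *generic* if it has $2g$ distinct base points and every $g$ of them are poised. We use the same terms for any matrix in $\mathcal W$ that gives rise to the pair.

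## 4 Attributes of the twins

### 4.1 Classification

By (3), finding the twins means solving $H_C=h/f$ for a real matrix $C$. A solution gives a twin exactly when the corresponding element of $\mathcal W$ is an irreducible generator (MMPP), or becomes an irreducible transition matrix on adding $I$ (MSPP).

**Proposition 4.1 (Classification).** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let the $\theta_j\in\mathbb K$ be distinct and the $c_j\in\mathbb K$ nonzero, and let $f,h\in\mathbb K[x,y]$ be any polynomials with leading parts (4).*

1. *The matrices $C\in\mathbb K^{n\times n}$ with $H_C=h/f$ are in bijection with the ideals $\mathcal I$ such that*
$$f,h\in\mathcal I,\qquad \mathbb K[x,y]=\mathcal I\oplus\mathcal P_{n-2}. \tag{5}$$
2. *If the base points are distinct, the complex solutions $C$ are in bijection with the poised sets $Z$ of $g$ base points. Transposing $C$ replaces $Z$ by its complement. For real data, $C$ is real exactly when $Z$ is closed under complex conjugation.*

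The proof is in Appendix A.3.

The bijection is explicit. Given $Z$, add to $c_j\prod_{i\ne j}\ell_i$ the unique element of $\mathcal P_{n-2}$ that makes it vanish on $Z$, and call the result $u_j$. The entries of $C$ are then the coefficients in

$$\ell_ju_j-c_jf=\sum_{k=1}^nC_{jk}u_k . \tag{6}$$

### 4.2 The number of twins

Proposition 4.1 gives an upper bound. However, a choice of $g$ points could fail to be poised, or yield a complex matrix, or yield negative transition rates. Our main result shows that all choices can avoid all three failures at once.

**Theorem 4.2 (Number of twins).** *Fix $d\ge2$, the levels $a$ and a positive probability vector $\pi$. The following hold for both types of model.*

1. *Every matrix outside a proper algebraic subset of $\mathcal W$ is generic. A model with distinct base points has at most $\binom{2g}g$ twins.*
2. *Let $W\in\mathcal W$ be generic, with $\rho$ real base points. There is $\varepsilon_0>0$ such that, for $0<|\varepsilon|<\varepsilon_0$ and $0<\gamma\le1$, the number of twins of the model*
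$$Q=\gamma(Q_0+\varepsilon W)$$
*is exactly the coefficient of $t^g$ in $(1+t)^\rho(1+t^2)^{g-\rho/2}$. This number is at least $\binom g{\lfloor g/2\rfloor}$.*
3. *There is a generic $W$ with $\rho=2g$. Each of the resulting models has a neighbourhood in the space of all $(a,Q)$ on which every model has exactly $\binom{2g}g$ twins.*

The proof is in Appendix A.4.

For an MSPP with $\gamma=1$, part 2 says that almost every direction of departure from the renewal model produces exponentially many twins in $d^2$. For $d=4$ their number is $4$, $8$ or $20$. Small $\gamma$ gives slowly switching chains, so the effect also occurs in strongly dependent traffic.

Twins have the same NetFlow likelihood on every dataset, although they are different packet processes by Proposition 5.1 below. No estimator based on NetFlows can be consistent at two of them. Since generic twins are isolated, a check of local identifiability will not detect the problem.

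The same number governs the full class of MAPs.

**Proposition 4.3 (General MAPs).** *Almost every MAP of order $d$ shares its NetFlow distribution with at most $\binom{2g}g$ packet processes generated by MAPs of order $d$, itself included. Equality holds on a nonempty open set of MAPs.*

The proof is in Appendix A.5.

### 4.3 Twins of the renewal model

At $Q_0$ all base points coincide, and the set of twins can be infinite.

**Proposition 4.4.** *If $d=2$, every model is its own only twin. If $d=3$, the twins of every model are itself and its time reversal, so $Q_0$ has no other twin.*

*If $d\ge4$, let $v$ be an eigenvector of the compression of $A$ to $\{\mathbf 1,a\}^\perp$. For every sufficiently small $r\in\{\mathbf 1,a,v\}^\perp$, the transition matrix*

$$P_{ij}=\pi_j\{1+(a_i-a_j)v_ir_j\} \tag{7}$$

*gives a twin $P-I$ of $Q_0$. These twins form a family of dimension $d-3$.*

The proof is in Appendix A.6.

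For $r\ne0$ the MSPP (7) has dependent gaps, yet every sum of consecutive gaps is distributed as under independence. Thus every hyperexponential renewal model with at least four components has Markovian alternatives against which no NetFlow test has power above its size.

## 5 Exact identification

Suppose that, whenever $\widetilde M\ge3$, the router also picks one of the $\widetilde M-2$ interior kept packets uniformly at random. It records the time of this packet and its rank among the kept packets. We call the result a *split NetFlow*.

**Proposition 5.1 (One more time stamp).** *The distribution of the split NetFlow determines every $d$-state MSPP and every $d$-state MMPP within its type.*

The proof is in Appendix A.7.

If the record format cannot be changed, one can instead assume that the modulating chain is reversible, meaning that $\pi_iQ_{ij}=\pi_jQ_{ji}$.

**Proposition 5.2 (Reversible models).** *Fix $a$ and $\pi$. Outside a proper algebraic subset of the reversible models, a reversible model has no other reversible twin.*

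The proof is in Appendix A.8.

## 6 Examples

Both examples are MSPPs with mean gaps $a=(1,7,9,15)$ and uniform $\pi$. Thus $g=3$ and $c=(-7,-1,1,7)$.

**Example 1 (Twenty twins).** Let

$$W=\begin{pmatrix}0&1&1&-2\\-1&0&0&1\\-1&0&0&1\\2&-1&-1&0\end{pmatrix},\qquad 
W'=\frac1{25}\begin{pmatrix}0&31&17&-48\\-31&0&14&17\\-17&-14&0&31\\48&-17&-31&0\end{pmatrix}.$$

The polynomials $f$ and $h$ can be computed in any orthonormal basis of $\mathcal E$. Take $c/5$, $(1,-1,-1,1)$ and $(-1,7,-7,1)/5$, and put $t=5(x+8y)$. The restriction $B$ of $W$ satisfies

$$5(xI+yL-B)=\begin{pmatrix}t&24y-14&0\\24y+14&t&7y+2\\0&7y-2&t\end{pmatrix}.$$

Hence $h=t^2-49y^2+4$ and $125f=th-t(576y^2-196)$. The base points are

$$(t,y)=(0,\pm2/7)\qquad\text{and}\qquad(t,y)=(\pm5\sqrt{73}/12,\ \pm7/12),$$

with all choices of sign. These six real points lie on a hyperbola, so no three are collinear and every triple is poised. By Theorem 4.2, the model $P=\mathbf 1\pi+\varepsilon W$ has exactly twenty twins for small $\varepsilon\ne0$.

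Its reversal is $\mathbf 1\pi-\varepsilon W$. Exchanging the entries $7y+2$ and $7y-2$ leaves $f$ and $h$ unchanged, and gives the further twin $\mathbf 1\pi+\varepsilon W'$.

**Example 2 (Dependent gaps with renewal NetFlows).** Take $v=(2,1,-6,3)$, which satisfies $Av=\frac{47}5v+\frac{12}5c$, and $r=(3,-6,1,2)/144$. Then (7) is the irreducible transition matrix

$$P=\frac1{288}\begin{pmatrix}72&108&64&44\\81&72&71&64\\0&108&72&108\\135&0&81&72\end{pmatrix}.$$

Two transitions are impossible, and $\operatorname{Cov}(X_1,X_2^2)=50$. Nevertheless, for every $q$ and every flow size distribution, the NetFlows are distributed exactly as if the gaps were independent.

## 7 Discussion

Thinned NetFlows determine the levels and stationary distribution of an MSPP or MMPP, and typically reduce its transition structure to a finite list. That list has up to $\binom{2g}g$ entries. An analyst who fits a generic model by the NetFlow likelihood can compute all equally good fits from (6), and should check whether predictions such as queueing delay agree across them.

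The results concern identifiability, and we have not studied how many split NetFlows are needed to separate twins in practice. At a generic model outside those covered by parts 2 and 3 of Theorem 4.2, the exact count requires checking the signs in finitely many matrices. Finally, the count relies on Exponential phases. It makes no claim about chains that switch between Log-Normal gaps, or Gamma gaps of non-integer shape.

## A Proofs

### A.1 Proof of Proposition 3.2

Let $\varphi_k(s)=\nu\Phi(s)^k\mathbf 1$ be the transform of $X_1+\dots+X_k$. Condition on the first and last kept packets being $k$ gaps apart. Then $\widetilde M-2$ is Binomial$(k-1,q)$. By stationarity, $T$ is independent of $\widetilde M$ and has transform $\varphi_k$. Therefore

$$\mathbb E\big[z^{\widetilde M-2}e^{-sT};\widetilde M\ge2\big]=\sum_{k\ge1}w_k\varphi_k(s)(1-q+qz)^{k-1}. \tag{8}$$

Records with $\widetilde M\le1$ do not involve the gaps, so condition 2 implies condition 1.

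Conversely, (8) is a power series in $1-q+qz$ with summable coefficients, and it determines those coefficients. By (2), twins share $\varphi_0=1,\varphi_1,\dots,\varphi_{2d-1}$. For fixed $s$, the Cayley–Hamilton theorem shows that the difference of their sequences $(\varphi_k(s))_{k\ge0}$ obeys a monic linear recurrence of order $2d$. The difference is thus zero for all $k$, which is condition 2.

Now let $G(s,z)=\sum_{k\ge1}z^{k-1}\varphi_k(s)$ for $s>0$ and $0<z<1$. For an MSPP,

$$G(s,z)=\pi(I+sA-zP)^{-1}\mathbf 1=\frac1zF\Big(\frac{1-z}z,\frac sz\Big).$$

For an MMPP or MAP, put $y=1-z$ and $M=sI+yA-Q$. Then $yA\mathbf 1=(M-sI)\mathbf 1$ and $y\pi A=\pi(M-sI)$, so

$$G(s,z)=\frac{\pi AM^{-1}A\mathbf 1}{\bar a}=\frac{s^2F(s,y)-s+\bar ay}{\bar ay^2}.$$

Here $G$ determines $\bar a=1/\mathbb EX_1$. So does $F$, since $F(x,y)=x^{-1}-\bar ayx^{-2}+O(x^{-3})$. In each case $F$ and $G$ determine one another, so conditions 2 and 3 are equivalent.

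Finally, for diagonal $A$,

$$\lim_{t\to\infty}tF(tx,t)=\sum_i\frac{\pi_i}{x+a_i}.$$

The poles and residues give $a$ and $\pi$. ∎

### A.2 Proof of Lemma 3.3

For $v\in\mathcal E$ we have $Av=Lv+\langle c,v\rangle\mathbf 1$. An eigenvector of $L$ orthogonal to $c$ would therefore be an eigenvector of $A$, and so a multiple of a coordinate vector. No such vector lies in $\mathcal E$. Hence the self-adjoint map $L$ has simple eigenvalues, and the signs of its unit eigenvectors can be chosen to make every $c_j$ positive.

In the basis formed by $\mathbf 1$ and these eigenvectors,

$$xI+yA-Q=\begin{pmatrix}x+\bar ay&yc^\top\\yc&xI+yL-B\end{pmatrix}.$$

The top left entry of the inverse is $F$, so the Schur complement formula gives (3). Setting $B=0$ gives the leading parts (4). The numbers

$$h_\infty(-\theta_j,1)=c_j^2\prod_{i\ne j}(\theta_i-\theta_j) \tag{9}$$

are nonzero and alternate in sign, which locates the $\eta_j$. ∎

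### A.3 Proof of Proposition 4.1

By (9), $f_\infty$ and $h_\infty$ are coprime over either field, and hence so are $f$ and $h$. Put $e_j=c_j\prod_{i\ne j}\ell_i$. By Lagrange interpolation, the $e_j$ form a basis of the homogeneous polynomials of degree $n-1$.

*From matrices to ideals.* Suppose that $H_C=h/f$, and let $K=xI+yL-C$. Then $f$ divides $\det K$, and comparison of leading parts gives $\det K=f$. The polynomial vector $u=\operatorname{adj}(K)c$ satisfies

$$Ku=fc,\qquad c^\top u=h,\qquad u_j-e_j\in\mathcal P_{n-2}. \tag{10}$$

Let $\mathcal I_C$ be the ideal generated by the $u_j$, and let $V$ be their linear span. By (10), $\mathcal I_C$ contains $f$ and $h$. Every nonzero homogeneous polynomial of degree at least $n-1$ is the leading part of an element of $\mathcal I_C$. Induction on the degree gives $\mathcal I_C+\mathcal P_{n-2}=\mathbb K[x,y]$.

We next show that this sum is direct. By (10), $xV\subset V+yV+\mathbb Kf$. Hence $\mathbb K[y]V+(f)$ is an ideal, and it equals $\mathcal I_C$. Any $r\in\mathcal I_C\cap\mathcal P_{n-2}$ can therefore be written as

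$$r=\sum_ky^kv_k+bf,\qquad v_k\in V,\quad b\in\mathbb K[x,y].$$

The polynomial $f$ has degree $n$ in $x$, while $r$ and the sum have smaller degree in $x$. So $b=0$. Every nonzero element of $V$ has total degree $n-1$. If $k$ were the largest index with $v_k\ne0$, then $r$ would have degree $k+n-1>n-2$. Thus $r=0$, and $\mathcal I_C$ satisfies (5).

*From ideals to matrices.* Let $\mathcal I$ satisfy (5). There is a unique $u_j\in\mathcal I$ with $u_j-e_j\in\mathcal P_{n-2}$, and these elements form a basis of $\mathcal I\cap\mathcal P_{n-1}$. Since $\ell_je_j=c_jf_\infty$, the polynomial $\ell_ju_j-c_jf$ lies in $\mathcal I\cap\mathcal P_{n-1}$. So (6) defines a unique matrix $C$, and $Ku=fc$. Also

$$h-c^\top u\in\mathcal I\cap\mathcal P_{n-2}=\{0\}.$$

It follows that $H_C=h/f$, and then that $u=\operatorname{adj}(K)c$. Thus $\mathcal I_C\subset\mathcal I$. Both are complements of $\mathcal P_{n-2}$, so they are equal. Conversely, (10) shows that this construction recovers $C$ from $\mathcal I_C$. This proves part 1.

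*Distinct base points.* In this case evaluation identifies $\mathbb C[x,y]/(f,h)$ with $\mathbb C^{2g}$. The ideals containing $f$ and $h$ are therefore the vanishing ideals of the subsets $Z$ of the base points. Condition (5) says that evaluation $\mathcal P_{n-2}\to\mathbb C^Z$ is bijective, that is, $|Z|=g$ and $Z$ is poised. For real data, conjugating $C$ conjugates $Z$, which gives the criterion for $C$ to be real.

At a base point, $\operatorname{adj}K$ has rank at most one and $c^\top\operatorname{adj}(K)c=0$. Hence $\operatorname{adj}(K)c=0$ or $\operatorname{adj}(K^\top)c=0$ there. The sets attached to $C$ and $C^\top$ thus cover all $2g$ points. Each has $g$ elements, so they are complementary. ∎

### A.4 Proof of Theorem 4.2

Let $\mathcal D$ be the complex affine space $(f_\infty+\mathcal P_{n-1})\times(h_\infty+\mathcal P_{n-2})$.

**Lemma A.1.** *The generic pairs form a nonempty Zariski-open subset of $\mathcal D$. It contains a real pair whose base points are all real.*

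*Proof.* The case $n=1$ is trivial, so let $n\ge2$. No pair in $\mathcal D$ has a common zero at infinity. The variety $\{(f,h,z):f(z)=h(z)=0\}$ is therefore closed in the product of $\mathcal D$ with the projective plane, and its projection to $\mathcal D$ is proper with finite fibres.

Let $\mathcal U$ be the set of pairs with distinct base points. Its complement is the image of the subvariety on which the Jacobian of $(f,h)$ vanishes. So $\mathcal U$ is Zariski open, and the base points form a $2g$-sheeted covering of $\mathcal U$.

*Step 1: an arrangement of lines.* Choose real $\alpha_i,\beta_j$ such that no three of the lines $\ell_i=\alpha_i$ and $x+\eta_jy=\beta_j$ are concurrent. By Lemma 3.3 no two are parallel. The pair

$$f_0=\prod_{i=1}^n(\ell_i-\alpha_i),\qquad h_0=|c|^2\prod_{j=1}^{n-1}(x+\eta_jy-\beta_j)$$

lies in $\mathcal U$. Its base points are the real points $z_{ij}$ where the $i$-th line of $f_0$ meets the $j$-th line of $h_0$.

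The $g$ points with $i+j\le n$ are poised, by the usual argument for triangular interpolation grids. A polynomial in $\mathcal P_{n-2}$ that vanishes on them has $n-1$ zeros on the first line, and so is divisible by $\ell_1-\alpha_1$. The quotient has degree at most $n-3$ and has $n-2$ zeros on the second line. Continuing in this way shows that the polynomial is zero.

If $n=2$, every single point is poised and the lemma follows. Assume from now on that $n\ge3$.

*Step 2: the monodromy group is doubly transitive.* Consider all $(f,h,z,z')$ in which $z\ne z'$ are common zeros of $(f,h)\in\mathcal D$. Since $\mathcal P_{n-2}$ contains $\mathcal P_1$, vanishing at $z$ and $z'$ imposes four independent affine conditions on $(f,h)$. This set is thus an affine bundle over $\{z\ne z'\}\subset\mathbb C^4$, and is irreducible. Its Zariski-open part over $\mathcal U$ is connected, which is the required double transitivity.

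*Step 3: the group contains a transposition.* For $\tau\in\mathbb C$, let

$$f_\tau=\{(\ell_1-\alpha_1)(\ell_2-\alpha_2)-\tau\}\prod_{i\ge3}(\ell_i-\alpha_i).$$

Since $(f_0,h_0)\in\mathcal U$, we have $(f_\tau,h_0)\in\mathcal U$ for all but finitely many $\tau$. On the $j$-th line of $h_0$, the product $(\ell_1-\alpha_1)(\ell_2-\alpha_2)$ is a quadratic in $y$ with critical value

$$\tau_j=-\frac{\{(\theta_1-\eta_j)(\beta_j-\alpha_2)-(\theta_2-\eta_j)(\beta_j-\alpha_1)\}^2}{4(\theta_1-\eta_j)(\theta_2-\eta_j)}.$$

This is a nonconstant function of $\beta_j$, because $\theta_1\ne\theta_2$. We may therefore choose the $\beta_j$ in Step 1 so that the $\tau_j$ are distinct. A small loop around $\tau_1$ exchanges the two points where the conic factor of $f_\tau$ meets the first line of $h_0$. It fixes every other base point.

*Step 4: conclusion.* A doubly transitive group that contains a transposition is the full symmetric group. Hence the finite covering of $\mathcal U$ by ordered $g$-tuples of distinct base points is connected and smooth, and so is irreducible.

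On this covering, the determinant of evaluation $\mathcal P_{n-2}\to\mathbb C^g$ is a regular function. It is not identically zero, by Step 1. Its zero set has smaller dimension, and so projects to a proper closed subset of $\mathcal U$. The complement of that subset is the set of generic pairs.

By the implicit function theorem, all real pairs near $(f_0,h_0)$ have $2g$ real base points. A proper algebraic subset of $\mathcal D$ cannot contain an open set of real pairs, so one of these pairs is generic. ∎

*Proof of the theorem.* Apply Proposition 4.1 to the real pair from Lemma A.1. It yields a real matrix with that pair, and hence a generic $W\in\mathcal W$ with $\rho=2g$. The map from $\mathcal W$ to $\mathcal D$ is polynomial and its image meets the generic set. The non-generic matrices therefore lie in a proper algebraic subset. The upper bound in part 1 follows from Proposition 4.1.

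For part 2, note that $Q_0$ restricts to $-I$ on $\mathcal E$, and that for $\kappa\ne0$,

$$H_{\kappa C-\gamma I}(x,y)=\frac1\kappa H_C\Big(\frac{x+\gamma}\kappa,\frac y\kappa\Big). \tag{11}$$

Let $W_Z\in\mathcal W$ be the real solutions attached to the pair of $W$. They are indexed by the conjugation-invariant sets $Z$ of $g$ base points. By (11) with $\kappa=\gamma\varepsilon$, the real solutions for $\gamma(Q_0+\varepsilon W)$ are exactly

$$Q_Z=\gamma(Q_0+\varepsilon W_Z).$$

Choose $\varepsilon_0$ so that all the finitely many matrices $\mathbf 1\pi+\varepsilon W_Z$ have positive entries when $|\varepsilon|<\varepsilon_0$. Then

$$I+Q_Z=(1-\gamma)I+\gamma(\mathbf 1\pi+\varepsilon W_Z)$$

is a positive transition matrix with stationary distribution $\pi$. So every $Q_Z$ is a valid model of either type. An invariant set is a union of real points and conjugate pairs, which gives the stated coefficient.

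For the lower bound, group the base points into $g$ invariant pairs, matching the real points arbitrarily. If $g$ is even, any $g/2$ of these pairs form an invariant set. If $g$ is odd, the invariant set attached to $W$ itself contains a real point, so some pair consists of real points. Taking one point of that pair and $(g-1)/2$ other pairs gives

$$2\binom{g-1}{(g-1)/2}\ge\binom g{\lfloor g/2\rfloor}$$

invariant sets.

It remains to prove openness in part 3. By (11), the base points of such a model are a real affine image of those of $W$. They are therefore real and distinct, and every $g$ of them are poised.

Now perturb $(a,Q)$. The vector $\pi$, the basis of Lemma 3.3 and the pair $(f,h)$ vary continuously. The simple real base points remain simple and real, and the interpolation determinants remain nonzero. Each $Q_Z$ varies continuously by (6), so $I+Q_Z$ remains positive. All $\binom{2g}g$ solutions thus remain twins. ∎

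### A.5 Proof of Proposition 4.3

In a basis adapted to $\mathbb R^d=\mathbb R\mathbf 1\oplus\ker\pi$,

$$Q=\begin{pmatrix}0&0\\0&B\end{pmatrix},\qquad A=\begin{pmatrix}\bar a&b^\top\\c&L\end{pmatrix}.$$

As in (3), knowing $F$ is equivalent to knowing $\bar a$ and $H=b^\top(xI+yL-B)^{-1}c$. Suppose that

$$\lim_{t\to\infty}tH(tx,t)=b^\top(xI+L)^{-1}c$$

has $n$ distinct poles. Then $L$ is diagonalisable over $\mathbb C$ and every residue $b_jc_j$ is nonzero. Fix an order of the poles and a square root of each residue. After a complex change of basis, every MAP of order $d$ with this $F$ has the same diagonal $L$ and the same vector $b=c$.

If the base points are also distinct, Proposition 4.1 leaves at most $\binom{2g}g$ possibilities for $B$. Each determines at most one packet process, because (1) is invariant under changes of basis.

The entries of $\pi$ are rational functions of $Q$. Distinctness of the poles is a Zariski-open condition on $(A,Q)$. Given this, so is distinctness of the base points, by the properness argument in Lemma A.1. Both conditions hold at a generic MMPP, and hence almost everywhere.

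For equality, consider MAPs near an MMPP from part 3 of Theorem 4.2. The poles stay real and the residues stay positive, so the change of basis can be taken real and continuous. As in Appendix A.4, there are $\binom{2g}g$ real solutions $Q_Z$, and they vary continuously. Their off-diagonal entries exceed those of $A$, which are close to zero. So each $(A,Q_Z)$ is a MAP.

At the MMPP these processes have distinct distributions, by Proposition 5.1. This is witnessed by finitely many values of the transforms (1), and so persists nearby. ∎

### A.6 Proof of Proposition 4.4

If $d=2$, then $f=\ell_1-B$ determines $B$. If $d=3$, then

$$f=(\ell_1-B_{11})(\ell_2-B_{22})-B_{12}B_{21},$$
$$h=c_1^2(\ell_2-B_{22})+c_2^2(\ell_1-B_{11})+c_1c_2(B_{12}+B_{21}).$$

These determine the diagonal of $B$, and the sum and product of its off-diagonal entries. So they determine $B$ up to transposition.

Let $d\ge4$. We have $Av=\eta v+\kappa c$ for some $\eta$ and $\kappa$. Here $\kappa\ne0$, since $\mathcal E$ contains no eigenvector of $A$. Rescaling $v$ and $r$ inversely, assume that $\kappa=1$. The matrix (7) is $\mathbf 1\pi+W$, where

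$$W\xi=\langle r,\xi\rangle Av-\langle r,A\xi\rangle v=\langle r,\xi\rangle c-\langle r,(A-\eta I)\xi\rangle v .$$

Since $r$ is orthogonal to $\mathbf 1$, $c$ and $v$, we have $W\mathbf 1=Wv=0$. The range of $W$ lies in $\mathcal E$, so $W\in\mathcal W$.

On $\mathcal E$, put $\xi=(xI+yL)^{-1}c$ and $\sigma=\langle r,\xi\rangle/y$. Taking the inner product of $(xI+yL)\xi=c$ with $r$ gives $\langle r,(A-\eta I)\xi\rangle=-(x+\eta y)\sigma$. Hence

$$W\xi=\sigma\{yc+(x+\eta y)v\}=\sigma(xI+yL)v,$$

and therefore $(xI+yL-W)(\xi+\sigma v)=c$. As $\langle c,v\rangle=0$, this shows that the restriction of $W$ has the same function $H$ as the zero matrix. By (11), $Q_0+W$ and $Q_0$ have the same NetFlow transform. They are twins whenever (7) is an irreducible transition matrix, and in particular for small $r$.

Finally, $c$ and $v$ are linearly independent, so the linear map $r\mapsto W$ is injective. Its domain has dimension $d-3$. ∎

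### A.7 Proof of Proposition 5.1

The ordinary NetFlow determines $a$, $\pi$ and all the $\varphi_k$. Let $T'$ be the time from the first kept packet to the chosen one. Let $R_1$ and $R_2$ count the interior kept packets before and after it. Summing over the possible chosen packets gives, for $0\le z_1,z_2<1$,

$$\begin{aligned}
&\mathbb E\big[(\widetilde M-2)z_1^{R_1}z_2^{R_2}e^{-s_1T'-s_2(T-T')};\widetilde M\ge3\big]\\
&\qquad=q\sum_{j,k\ge1}w_{j+k}(1-q+qz_1)^{j-1}(1-q+qz_2)^{k-1}\,\nu\Phi(s_1)^j\Phi(s_2)^k\mathbf 1 .
\end{aligned}$$

By (2), the split NetFlow thus determines $\nu\Phi(s_1)^j\Phi(s_2)^k\mathbf 1$ whenever $j+k\le2d-1$.

For an MSPP, the case $j=k=1$ is $\sum_{i,l}\pi_iP_{il}(1+s_1a_i)^{-1}(1+s_2a_l)^{-1}$. Its residues determine $P$.

For an MMPP, $s_1\Phi(s_1)\to A$ as $s_1\to\infty$. So we know $\nu A^j\Phi(s)^k\mathbf 1$ for $0\le j<d$ and $0\le k\le d$. The rows $\nu A^j$ are linearly independent, by the Vandermonde determinant. We therefore know the vectors $\Phi(s)^k\mathbf 1$ for $0\le k\le d$.

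For large $s$ the first $d$ of these vectors form a basis, because $s^k\Phi(s)^k\mathbf 1\to A^k\mathbf 1$. Their images under $\Phi(s)$ are known. This determines $\Phi(s)$, and hence $Q=sI+A-A\Phi(s)^{-1}$. ∎

### A.8 Proof of Proposition 5.2

Reversible models have symmetric $B$. Suppose that the curves $f=0$ and $h=0$ have no common singular point. This is a Zariski-open condition on $B$, by the properness argument in Lemma A.1.

The condition holds when $B$ is diagonal and no three of the lines $\ell_j=B_{jj}$ are concurrent. Indeed, the singular points of $f$ are then the crossings of these lines. At the crossing of lines $i$ and $j$, the linear part of $h$ is a nonzero multiple of $c_i^2(\ell_j-B_{jj})+c_j^2(\ell_i-B_{ii})$. So the condition fails only on a proper algebraic subset of the symmetric matrices.

At each base point $z$, one of the two curves is now smooth. Hence

$$\mathbb C[x,y]/(f,h)\cong\prod_z\mathbb C[t]/(t^{m_z}),\qquad \sum_zm_z=2g .$$

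For a solution $C$, the ideal $\mathcal I_C$ has components $(t^{k_z})$ with $0\le k_z\le m_z$. By (5), $\sum_zk_z=g$.

Suppose that $C$ is symmetric, and use the notation of Appendix A.3. By Jacobi's identity, every $2\times2$ minor of $\operatorname{adj}K$ is divisible by $\det K=f$. It follows that

$$u_iu_j\equiv h\,(\operatorname{adj}K)_{ij}\pmod f .$$

Thus $\mathcal I_C^2\subset(f,h)$, which gives $2k_z\ge m_z$ for every $z$. Both sides sum to $2g$, so $k_z=m_z/2$. This determines $\mathcal I_C$, and therefore $C$. ∎
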